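# Θ(log log(1/ε)) Copies of Each Arm Replace Clairvoyance in Contextual Blocking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual blocking bandits, contexts arrive independently and a played arm is unavailable for a fixed delay. Basu, Papadigenopoulos, Caramanis and Shakkottai showed that an online player can guarantee a $d_{\max}/(2d_{\max}-1)$ fraction of the clairvoyant reward, and no more. We determine how far this ratio improves when the player holds $c$ copies of every arm and the clairvoyant holds one. No finite $c$ closes the gap: on an explicit one-arm instance, every online algorithm loses a $2^{-13\cdot 2^c}$ fraction. We then show that a doubly exponentially small loss is achievable on every instance. Thus $\Theta(\log\log(1/\varepsilon))$ copies are necessary and sufficient for ratio $1-\varepsilon$, whatever the delays and the numbers of arms and contexts. For equal delays the answer is $\log_2\log_2(1/\varepsilon)\pm O(1)$, attained by an efficient algorithm that also works with bandit feedback. Any guarantee proved against the usual linear program needs almost exponentially more copies.

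## 1 Introduction

Contextual blocking bandits (CBB) [5] model the assignment of random tasks to reusable resources, such as servers or vehicles. In each round the player sees a context and may play one available arm, which is then blocked for several rounds. The optimal competitive ratio against a clairvoyant oracle is $d_{\max}/(2d_{\max}-1)$, where $d_{\max}$ is the largest delay. This ratio tends to $1/2$, and it is tight even for one arm with known rewards.

The hard instance of [5] is fragile in one respect. It has a common cheap context and a rare valuable one, and the player cannot keep a single arm ready for both. A second copy of the arm removes the difficulty. This raises the question of how many copies of each resource make up for not knowing the future. We answer it up to a constant factor in general, and up to an additive constant when the delays are equal.

### 1.1 Key challenges

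The guarantees of [5, 7] are proved against a linear program (LP) that uses arm $i$ at rate at most $1/d_i$. If we sample from its solution, all $c$ copies of the sampled arm are busy with probability at most $1/c!$. So $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ copies give ratio $1-\varepsilon$.

No comparison with that LP can do better. Take one arm with delay $d>c$, and one context of probability $1/d$ that pays $1$ while the others pay nothing. The LP earns $1$ every $d$ rounds. But $d$ rounds contain $c+1$ paying contexts with probability at least $e^{-1}(c+1)^{-c-1}$, and then one is lost.

We must therefore use the fact that the oracle also loses reward to collisions, and pay for the player's losses with what the spare copies gain. With many arms this is delicate. The oracle can avoid collisions by rerouting, and rerouting by the player correlates the loads of different arms. With unequal delays, a briefly congested arm can also send a burst of contexts to arms that recover slowly.

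### 1.2 Our contribution

- **Hardness.** For every $c$, we give a one-arm instance on which $c$ copies earn at most a $1-2^{-13\cdot2^c}$ fraction of the oracle's reward (Theorem 4).
- **Equal delays.** Re-solving the LP, with capacities that shrink doubly exponentially in the number of busy copies, gives ratio $1-2^{-2^{c-124}}$ (Theorem 1). This matches the hardness up to an additive constant in $c$.
- **Arbitrary delays.** A second algorithm achieves ratio $1-\varepsilon$ with $O(\log\log(1/\varepsilon))$ copies on every instance (Theorem 2).
- **Unknown rewards.** For equal delays, an upper confidence bound (UCB) variant keeps the ratio of Theorem 1, with approximate regret $O(\sqrt{kmT\log T})$ for $k$ arms, $m$ contexts and $T$ rounds (Theorem 3). It does not need the delayed exploitation of [5].

The constants are large and have not been optimized. For arbitrary delays we do not determine the leading constant, and we do not claim that the algorithm is efficient.

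### 1.3 Related work

Blocking bandits were introduced in [6]. The full-information contextual problem is a case of online matching with reusable resources [7]. Work on large inventories (see [1]) gives the player and the benchmark the same capacity, whereas we augment only the player.

Extra capacity has been studied for resources that are used once. For unweighted matching with adversarial arrivals, the optimal deterministic ratio of $c$ copies against one is $1-2^{-c}$ [10]. Closest in spirit is Kennedy [11], who compared the sum of several online choices with a prophet's single choice. Our one-arm case is a stationary relative of his problem. A variant that counts only the best choice appears in [2].

Doubly logarithmic bounds are familiar from the power of two choices [3, 13], from which we borrow the ideas of repeated squaring and witness counting. Bansal et al. [4] extend that phenomenon to arbitrary known graphs; see [15] and its references for later work on load balancing. Those results bound the maximum load in terms of the number of machines. Here the guarantee must preserve weighted reward and be independent of the size of the instance.

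For equal delays we use the Poisson–exponential duality of Dütting, Feldman and Molina [8], of which Xu [14] proves a Dirichlet version. Feldman and Molina [9] combine this duality with LP re-solving and independent availabilities in single-use matching. Our load-dependent capacities and truncation lemma adapt that combination to spare copies in discrete time. For arbitrary delays we sample from the statistics of the offline optimum, an idea from [12]. That proof does not use the duality.

## 2 Problem definition

**Model.** There are $k$ arms and $m$ contexts. In each round, context $j$ appears with known probability $f_j>0$, independently of the past. Playing arm $i$ under context $j$ gives an independent reward in $[0,1]$ with mean $\mu_{ij}$. Arm $i$ has a known integer delay $d_i\ge1$. We write $\log$ for $\log_2$.

**Online algorithms.** An algorithm sees the current context and then plays one arm or skips. It *uses $c$ copies* if it plays each arm $i$ at most $c$ times in any $d_i$ consecutive rounds. Its expected reward over $T$ rounds is $\mathrm{Rew}^\pi(T)$. None of our algorithms knows $T$.

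**Oracle.** The oracle uses one copy and knows the means and all contexts in advance. Its expected reward $\mathrm{Rew}^*(T)$ is subadditive, so $\mathrm{opt}=\lim_T\mathrm{Rew}^*(T)/T$ exists. Repeating the $T$-round oracle with idle gaps of $d_{\max}-1$ rounds gives
$$\mathrm{Rew}^*(T)\le(T+d_{\max}-1)\,\mathrm{opt}.$$

**Competitive ratio.** An algorithm has ratio $\alpha$ if $\liminf_T \mathrm{Rew}^\pi(T)/T\ge\alpha\,\mathrm{opt}$. Our full-information algorithms earn at least $\alpha\,\mathrm{opt}$ in expectation in every round. They therefore earn an $\alpha T/(T+d_{\max}-1)$ fraction of $\mathrm{Rew}^*(T)$ for every $T$.

Let $c(\varepsilon)$ be the least number of copies that allows ratio $1-\varepsilon$ on all instances. Let $c_=(\varepsilon)$ be the same quantity for instances with equal delays.

**Approximate regret.** The $\alpha$-regret of $\pi$ is $\alpha\,\mathrm{Rew}^*(T)-\mathrm{Rew}^\pi(T)$.

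## 3 The full-information problem

In this section the means are known. Complete proofs are in Appendices A and B.

### 3.1 Equal delays: RESOLVE-CBB

Let all delays equal $d$. For a capacity vector $y\in[0,\infty]^k$, define
$$V(y)=\max\Big\{\sum_{i,j}\mu_{ij}z_{ij}\ :\ \sum_jz_{ij}\le y_i,\quad \sum_iz_{ij}\le f_j,\quad z\ge0\Big\}.\tag{LP}$$
The LP of [5] has $y_i=1/d$. We call $\sum_jz_{ij}$ the *usage* of arm $i$, and call the arm *saturated* if its usage equals $y_i$.

Let $M_n$ be the expected maximum weight of a matching between the arms and $n$ independent contexts. Then $\mathrm{Rew}^*(d)=M_d$, so $\mathrm{opt}\le M_d/d$.

**Load-dependent capacities.** Fix $c\ge124$ and put
$$\gamma(\ell)=\begin{cases}1,&\ell<122,\\ 2^{-2^{\ell-122}},&122\le\ell<c,\\ 0,&\ell\ge c.\end{cases}$$
Let $L_i(t)$ be the number of plays of arm $i$ in the $d-1$ rounds before round $t$.

> **RESOLVE-CBB.** In round $t$, compute an optimal solution $z(t)$ of (LP) with capacities $y_i(t)=16\gamma(L_i(t))/d$. On context $j$, play arm $i$ with probability $z_{ij}(t)/f_j$, and skip with the remaining probability.

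Since $\gamma(c)=0$, the algorithm uses $c$ copies. Its expected reward in round $t$ is $\mathbb E\,V(y(t))$.

**Comparison with the oracle.** We use the following result, rescaled to our notation.

**Fact 1** ([8, Theorem H.1]). *Let $Y_1,\dots,Y_k$ be independent exponential variables of rate $\lambda$, and let $N$ be Poisson with mean $\lambda$. Then $\mathbb E\,M_N=\lambda\,\mathbb E\,V(Y)$.*

This does not directly bound our oracle. A Poisson market can have more than $d$ arrivals, and the resulting loss can be far larger than $\varepsilon$. We remove that loss by allowing fewer than $d$ constraints to bind. Let $y^A$ agree with $y$ on the set $A$ and be infinite elsewhere, and put $V_{<d}(y)=\min_{|A|<d}V(y^A)$.

**Lemma 1.** *If the $Y_i$ are independent exponentials of rate $d/8$, then $\mathbb E\,V_{<d}(Y)\ge M_d/d$.*

**Lemma 2.** *Suppose that in every round $t$, conditionally on the earlier rounds, an algorithm plays each arm $i$ with probability at most $y_i(t)$. Then for every $t$,*
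$$\mathbb E\,V(y(t))\ge\big(1-2^{-2^{c-124}}\big)M_d/d.$$

**Proof sketch.** The loads are dominated by independent birth chains. For $x<1$, our choice of $\gamma$ makes the event $\gamma\le x$ have probability at most $x/2$, apart from a tiny atom at zero. This matches the lower tail of an exponential variable. Fewer than $d$ arms are ever saturated, so Lemma 1 applies. ∎

Lemma 2 immediately gives the following.

**Theorem 1.** *For equal delays and $c\ge124$, RESOLVE-CBB uses $c$ copies and earns at least $(1-2^{-2^{c-124}})\,\mathrm{opt}$ in expectation in every round.*

### 3.2 Arbitrary delays: REROUTE-CBB

**Oracle statistics.** Along a subsequence of horizons, the oracle's expected frequency of each pair $(i,j)$ converges. Write the limit as $f_jx_j(i)$. Extend $x_j$ to a probability distribution by adding a skip symbol $\bot$ of reward zero. Then
$$\sum_{i,j}f_jx_j(i)\mu_{ij}=\mathrm{opt},\qquad \sum_jf_jx_j(i)\le1/d_i.\tag{1}$$
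These statistics have a property that LP solutions lack: contexts that are almost always served inside a small set of arms must be rare.

**Lemma 3.** *Let $A$ be a set of $a\ge1$ arms with $\sum_{i\in A}1/d_i\le1/2$, and let $D=\min_{i\in A}d_i$. For every integer $K\ge1$,*
$$D\sum_jf_j\,x_j(A)^K\le12a\,K^{-1/(4a)}.$$

**Slots and weights.** Fix an integer $\Lambda\ge2000$ and set
$$W=3\Lambda,\qquad \phi_0=\lceil100\log W\rceil\le\Lambda,\qquad c_0=13\phi_0,\qquad \phi_{\ell+1}=\phi_\ell+\lfloor\phi_\ell/100\rfloor.$$
For each arm $i$, cut time into consecutive intervals of length $2^{\lceil\log d_i\rceil}$. A *slot* is an arm together with one of its intervals. Any two of these intervals are nested or disjoint.

The *load* of a slot is the number of plays made in it so far. A slot $v$ of load $c_0+\ell$, with $\ell\ge0$, is *hot* and has weight $\phi(v)=\phi_\ell$. Other slots are *cold* and have weight zero. A slot keeps its weight after its interval ends. The weight of a set is the sum of its members' weights.

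**Proposals.** In round $t$, on context $j$, draw an i.i.d. list $\sigma_t(1),\sigma_t(2),\dots$ from $x_j$, reading each arm as its current slot. The *home* of the round is whichever of the first two entries has the larger mean. All ties are broken by a fixed rule. The pairs $\omega_t=(j,\sigma_t)$ are independent across rounds.

The *mass* of a property is $\sum_t\mathbb P(\omega_t\text{ has the property})$. For slots $u,w$, let $\nu_r(u,w)$ be the mass of the following property: the home is $u$, and $w$ is among the first $W$ distinct entries of $\sigma_t(1),\dots,\sigma_t(2^r)$. These numbers are deterministic and nondecreasing in $r$. By (1), a given slot occupies a given list position with mass at most $2$. So a given home has mass at most $4$, and
$$\sum_w\nu_\infty(u,w)\le4W,\qquad \sum_u\nu_r(u,w)\le2^{r+1}.\tag{2}$$

**Views.** The *view* of a hot slot $u$ is built as follows. Start with $A=\{u\}$, and keep adding any hot slot $w$ for which
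$$\nu_{\phi(A)}(u,w)\ge2^{-\min\{\phi(u),\phi(w)\}}.$$
The condition is monotone in $A$ and in the loads. Hence the result does not depend on the order of additions, and views only grow with time.

The algorithm also keeps a directed graph on the slots, initially without edges. We write $\langle B\rangle$ for the union of the components that meet $B$, ignoring directions.

> **REROUTE-CBB.** Let $u$ be the home of the round. If $u=\bot$, skip.
>
> 1. If $u$ is cold, the *target* is $u$, and $N=\{u\}$.
> 2. If $u$ is hot, let $A$ be its view, and inspect the first $2^{\phi(A)}$ entries.
>    - (a) If all of them lie in $A$, the target is a least loaded one, and $N=A$.
>    - (b) Otherwise, call the first entry $w\notin A$ the *exit*. The target is the less loaded of $u$ and $w$, where $\bot$ has load zero. Set $N=(A\cup\{w\})\setminus\{\bot\}$.
> 3. If $\phi(\langle N\rangle)>\Lambda$ or the target is $\bot$, skip. Otherwise play the target, and add edges from $u$ to the other members of $N$.

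Step 3 enforces the bound on copies. The next lemma shows that it rarely intervenes.

**Lemma 4.** *Fix a time, a set $B$ of at most $W$ slots, and an integer $1\le s\le W$. Then $\mathbb P(\phi(\langle B\rangle)=s)\le2^{-9s}$.*

**Proof sketch.** We count descriptions of the hot slots in $\langle B\rangle$. Following an edge backwards is expensive, because many homes may share one backup. The definition of a view lets us charge this cost to slots not yet described, so the total cost is $2^{O(s)}$. Once the slots are known, a play on a slot of weight $\psi$ has mass $2^{-\Omega(\psi)}$. This follows from Lemma 3 in case (a), and from the definition of a view in case (b). The weights grow slowly enough for these factors to outweigh the cost. ∎

Long lists are thus rarely inspected. The gain from taking the better of two proposals pays for them.

**Theorem 2.** *On every instance, REROUTE-CBB uses $O(\log\Lambda)$ copies and earns at least $(1-2^{1-\Lambda})\,\mathrm{opt}$ in expectation in every round. The implied constant is universal.*

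## 4 The bandit problem

Now let the delays be equal and the means unknown. If the pair $(i,j)$ has been played $n$ times before round $t$, with empirical mean $\hat\mu_{ij}$, its index is
$$\bar\mu_{ij}(t)=\min\big\{1,\ \hat\mu_{ij}+\sqrt{3\ln t/(2n)}\big\}.$$
The index is $1$ if $n=0$. The algorithm UCB-RESOLVE runs RESOLVE-CBB with these indices in the objective. Lemma 2 allows the LP solution to depend arbitrarily on the past, so correlation between the indices and the loads causes no difficulty.

**Theorem 3.** *Let $c\ge124$ and $\alpha=1-2^{-2^{c-124}}$. UCB-RESOLVE uses $c$ copies, and its $\alpha$-regret is $O(\sqrt{kmT\log T})$ for all $T\ge2$, with a universal constant.*

The proof is in Appendix C.

## 5 Hardness of the online problem

The instance of [5] has two reward scales, and ours has $c+1$. When all $c+1$ appear in increasing order within one delay, the player must skip one of them. We choose the rewards so that it is equally costly to plan on skipping any of them. Each scale is also so rare that the oracle, which simply prefers higher scales, loses less.

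**Theorem 4.** *For every $c\ge1$ and $d\ge2c+2$, there is an instance with one arm of delay $d$, $c+2$ contexts and known deterministic rewards, on which every online algorithm using $c$ copies has ratio at most $1-2^{-13\cdot2^c}$.*

The proof is in Appendix D. Combining Theorems 1, 2 and 4, with $\Lambda=\max\{2000,\lceil\log(2/\varepsilon)\rceil\}$, gives our main conclusion.

**Corollary 1.** *For $0<\varepsilon\le1/4$, we have $c(\varepsilon)=\Theta(\log\log(1/\varepsilon))$ and*
$$\log\log(1/\varepsilon)-4\ \le\ c_=(\varepsilon)\ \le\ \log\log(1/\varepsilon)+125.$$

## A Equal delays: omitted proofs

### A.1 Proof of Lemma 1

Adding arms of reward zero changes neither side, so assume $k\ge d$. Both sides are continuous in the means, so assume that these are positive and linearly independent over $\mathbb Q$. Then every alternating path or cycle has nonzero weight, and (LP) has a unique optimum. If some arm is unsaturated, the usages sum to $1$.

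Put $U=\sum_jf_j\max_i\mu_{ij}$, and define the losses
$$\Delta(y)=U-V(y),\qquad \ell_s=U-\frac{M_{s+1}}{s+1}.$$
We have $\ell_0=0$. Deleting a random context from an optimal matching shows that $\ell_s$ is nondecreasing.

For now let $Y$ have an arbitrary rate $\lambda$, and let $S$ be the number of arms saturated under $Y$. For a proper subset $A$ of the arms, let $R_A$ be the set of vectors $y_A$ for which all of $A$ is saturated under $y^A$. Define
$$I_s=\sum_{|A|=s}\int_{R_A}\Delta(y^A)\,dy_A.$$

**Computing $I_s$.** The saturated set under $y$ equals $A$ exactly when $y_A\in R_A$ and every other $y_i$ exceeds the usage of $i$ under $y^A$. These usages, together with $y_A$, sum to $1$. Hence
$$\mathbb E[\Delta(Y);\,S=s]=\lambda^se^{-\lambda}I_s\qquad(s<k).\tag{3}$$
The event $S=k$ requires all $Y_i\le1$, so it has probability at most $\lambda^k$. On the other hand, Fact 1 gives $\mathbb E\,\Delta(Y)=e^{-\lambda}\sum_s\lambda^s\ell_s/s!$. Comparing Taylor coefficients at $\lambda=0$, a device also used in [8], gives
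$$I_s=\ell_s/s!\qquad(s<k).\tag{4}$$

**A conditional tail bound.** Fix $A$ with $|A|=s<d$, and condition on $Y_A=y_A\in R_A$.

All of $A$ remains saturated under $Y$. Indeed, suppose that $i\in A$ does not. Then the difference between the optima for $Y$ and $y^A$ contains an alternating path that moves usage from $i$ to an arm whose usage is larger under $Y$. A small multiple of this path can be added to the optimum for $y^A$ and subtracted from the optimum for $Y$. Its weight must therefore be zero, which is impossible.

So if $S<k$, the usages outside $A$ sum to $b=1-\sum_{i\in A}y_i$. The computation behind (3) now gives
$$\mathbb P(S=s+n\mid Y_A=y_A)=a_n\lambda^ne^{-\lambda b}\qquad(0\le n<k-s),$$
where $a_n$ does not depend on $\lambda$. These probabilities sum to $1-O(\lambda^{k-s})$, so $a_n=b^n/n!$. Consequently
$$\mathbb P(S\ge d\mid Y_A=y_A)=\mathbb P(\mathrm{Poisson}(\lambda b)\ge d-s)\le\frac{\lambda^{d-s}}{(d-s)!}.\tag{5}$$

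**Combining the bounds.** A minimal set $A$ attaining $V_{<d}(Y)$ has $Y_A\in R_A$, because a slack constraint can be dropped. Also $V_{<d}\ge V$. Therefore
$$U-V_{<d}(Y)\le\Delta(Y)\mathbf 1\{S<d\}+\mathbf 1\{S\ge d\}\sum_{|A|<d}\Delta(Y^A)\mathbf 1\{Y_A\in R_A\}.$$
The density of $Y_A$ is at most $\lambda^{|A|}$. By (3)–(5) and $\ell_0=0$,
$$U-\mathbb E\,V_{<d}(Y)\le\sum_{s=1}^{d-1}\frac{\lambda^s\ell_s}{s!}\Big(e^{-\lambda}+\frac{\lambda^{d-s}}{(d-s)!}\Big)\le\ell_{d-1}\Big(1-e^{-\lambda}+\frac{(2\lambda)^d}{d!}\Big).$$
For $\lambda=d/8$ we have $(2\lambda)^d/d!\le(e/4)^d\le e^{-\lambda}$. So the right side is at most $\ell_{d-1}=U-M_d/d$. ∎

### A.2 Proof of Lemma 2

**Properties of $V$.** For finite $y$, LP duality gives
$$V(y)=\min_{p\ge0}\Big\{\langle y,p\rangle+\sum_jf_jg_j(p)\Big\},\qquad g_j(p)=\max_i(\mu_{ij}-p_i)^+.$$
Thus $V$ is nondecreasing and concave. We have $g_j(p\wedge p')=\max\{g_j(p),g_j(p')\}$ and $g_j(p\vee p')\le\min\{g_j(p),g_j(p')\}$. By rearrangement,
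$$\langle y\vee y',p\wedge p'\rangle+\langle y\wedge y',p\vee p'\rangle\le\langle y,p\rangle+\langle y',p'\rangle.$$
Taking $p,p'$ optimal for $y,y'$ gives the standard submodularity inequality
$$V(y\vee y')+V(y\wedge y')\le V(y)+V(y').\tag{6}$$

**Domination by independent chains.** Fix $t$, and consider the window of at most $d-1$ rounds before it. Let $N_i$ count the plays of arm $i$ since the window began. It never exceeds the current value of $L_i$, and it equals $L_i(t)$ at the end.

Let $Z_i$ be independent chains that start at $32$ and increase by one in each round with probability $1-e^{-32\gamma(Z_i)/d}$. We couple them with the algorithm so that $N_i\le Z_i$ throughout.

In a given round, call arm $i$ *critical* if $N_i=Z_i$. There are at most $d/32$ critical arms. Each has conditional play probability $p_i\le16\gamma(Z_i)/d$, so these probabilities sum to some $p\le1/2$.

Give every arm an independent Poisson number of points with mean $32\gamma(Z_i)/d$, and increase $Z_i$ if it receives a point. Thin the points of each critical arm to mean $2p_i$. If any thinned point remains, choose one uniformly, and play its arm with probability $p/(1-e^{-2p})\le1$. This plays each critical arm with probability exactly $p_i$, and only when its chain moves. Sample the rest of the round from its conditional law. Both processes then have the correct transitions, and $N_i\le Z_i$ is preserved.

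From now on $Z_i$ denotes the final value. Let $0\le r\le c-122$ and $n=90+r$. A union bound over the times of the first $n$ jumps gives
$$\mathbb P(Z_i\ge122+r)\le\frac{32^n}{n!}\prod_{q=0}^{r-1}2^{-2^q}\le\tfrac12\,2^{-2^r},$$
because $32^n/n!\le(32e/90)^{90}<1/4$. With $\delta=\frac12 2^{-2^{c-122}}$, it follows that
$$\mathbb P(\gamma(Z_i)=1)\ge\tfrac34,\qquad \mathbb P(\gamma(Z_i)\le x)\le\max\{\delta,x/2\}\quad(0\le x<1).\tag{7}$$

**Comparison with exponential capacities.** Let $E_i$ be fresh independent exponentials of mean $1$, and put $K_i=8\gamma(L_i(t))(1+E_i)/d$. Since $\mathbb E[K\mid L(t)]=y(t)$, concavity gives $\mathbb E\,V(y(t))\ge\mathbb E\,V(K)$.

By (7), the distribution function of $\gamma(Z_i)(1+E_i)$ at $x$ is at most $\max\{\delta,1-e^{-x}\}$. For $x<1$ this uses $x/2\le1-e^{-x}$, and for $x\ge1$ it uses $\frac34e^{1-x}\ge e^{-x}$. These variables are independent across arms. We can therefore couple so that
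$$K_i\ge B_iY_i\quad\text{for all }i,$$
where $B_i\sim\mathrm{Bernoulli}(1-\delta)$, each $Y_i$ is exponential of rate $d/8$, and all the $B_i$ and $Y_i$ are mutually independent. By (6),
$$V(K)\ge V(K\vee Y)+V(BY)-V(Y).\tag{8}$$

Consider an optimum for $K\vee Y$. At most $d/122$ arms have $L_i(t)\ge122$. The others have capacity at least $8/d$, so at most $d/8$ of them are saturated. Fewer than $d$ arms are saturated in total, and hence $V(K\vee Y)\ge V_{<d}(Y)$.

Deleting the arms with $B_i=0$ from an optimum for $Y$ shows that $\mathbb E\,V(BY)\ge(1-\delta)\mathbb E\,V(Y)$. Moreover,
$$\mathbb E\,V(Y)\le V(8\cdot\mathbf 1/d)\le8V(\mathbf 1/d)\le16M_d/d.$$
For the last step, route $d$ contexts independently by an optimum for $\mathbf 1/d$. The $s$-th context is the first to request its arm with probability at least $1-(s-1)/d$, and these bounds average at least $1/2$.

Taking expectations in (8) and using Lemma 1 gives $\mathbb E\,V(y(t))\ge(1-16\delta)M_d/d$. Finally, $16\delta\le2^{-2^{c-124}}$ for $c\ge124$. ∎

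## B Arbitrary delays: omitted proofs

### B.1 Proof of Lemma 3

Mark a round with context $j$ with probability $x_j(A)^K$, using fresh randomness. Rounds are then marked independently with probability $\rho=\sum_jf_jx_j(A)^K$. Call a marked round *missed* if the oracle does not play in $A$. Since $x^{K-1}(1-x)\le1/K$, the limiting frequency of missed rounds is
$$\sum_jf_jx_j(A)^K(1-x_j(A))\le\frac1K\sum_jf_jx_j(A)\le\frac a{KD}.$$

Let $b=\lceil D/(4a)\rceil\le D$. Cut time into windows, each made of $4a$ blocks of length $b$.

- If $b=1$, the oracle plays in $A$ at most $\sum_{i\in A}(1+4a/d_i)\le3a$ times per window.
- If $b\ge2$, then $4ab<2D$, and it does so at most $2a$ times.

In both cases, a window with a mark in every block contains a missed round. Also $\rho\le\min\{1/2,a/D\}$, which gives $\rho b\le1/2$ in both cases. So each block contains a mark with probability at least $\rho b/2$, and
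$$(\rho b/2)^{4a}\le4ab\cdot\frac a{KD}\le\frac{4a^2}K.$$
As $(4a^2)^{1/(4a)}\le3/2$, we get $\rho b\le3K^{-1/(4a)}$. The claim follows from $D\le4ab$. ∎

### B.2 Proof of Lemma 4

Suppose $\phi(\langle B\rangle)=s$. Let $X$ be the set of hot slots in $\langle B\rangle$, and let $h=|X|\le s/\phi_0$. Weights refer to the fixed time unless stated otherwise. We consider only earlier rounds in which a play was made.

For $u\in X$, let $A(u)$ be the view used in the last such round in which $u$ was a hot home. If there is none, let $A(u)=\{u\}$. This set contains the earlier views of $u$ and lies in $X$.

We first extract a description of the event, and then sum the probabilities of all descriptions.

**Listing the slots.** Let $S$ be the part of $X$ listed so far. We list a new slot $v\in X\setminus S$ by the first applicable rule.

- **(R1)** $v\in A(u)$ for some $u\in S$. Then $\nu_\infty(u,v)\ge2^{-\phi(v)}$.
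- **(R2)** $v\in B$.
- **(R3)** $v$ is the exit of a round with home in $S$. Record that round.

Suppose that none of these applies and $S\ne X$. Let $S^+$ consist of $S$, $B$, and the exits of rounds with home in $S$. Every slot in $S^+\setminus S$ is cold, and edges start only at hot slots, so no edge leaves $S^+$. Since every slot of $X$ is connected to $B$, some edge goes from a slot $v\in X\setminus S$ to a slot $w\in S^+$. We list this $v$ in one of two ways.

- **(R4)** $A(v)$ meets $S$. Let $w'$ be the first member of $S$ added when $A(v)$ was built. Let $r$ be the weight, at that time, of the partial view just before this addition. Then $\nu_r(v,w')\ge2^{-\phi(v)}$.
- **(R5)** $A(v)$ misses $S$. Then $w\notin A(v)$, so $w$ is the exit of a round with home $v$. It lies among the first $2^r$ entries, where $r=\phi(A(v))$. Record $w$ and that round. If $w$ is not in $B\cup S$ and was not recorded before, also record an *auxiliary* round with home in $S$ and exit $w$.

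In (R4) and (R5) we have $r\le\phi(A(v)\setminus S)$. Rule (R1) then lists all of $A(v)$ before either rule is used again. Setting $r=0$ for the other rules, we obtain
$$\sum_{\text{steps}}r\le s.\tag{9}$$

The recorded rounds are distinct. Indeed, the home or the exit of each one appears for the first time at the step that records it, and the two rounds of a step (R5) have different homes.

The target of an auxiliary round is its cold exit, which is not in $X$. So each step records at most one play on $X$. That play has $v$ as its home or exit, so its target had weight at most $\phi(v)$.

**Describing the plays on $X$.** Every play on $X$ has its home in $X$. Exactly $c_0h$ of these plays had a cold target. Choose $(c_0-1)h$ of them that were not recorded.

Call the other plays on $X$ *hot*, and let $n\le s$ be their number. For a hot play, let $\psi\ge\phi_0$ be the weight of its target just before the play. The play raises that weight by at most $\psi/100$. Hence
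$$\sum_{\text{hot plays}}\psi\ge100(s-h\phi_0),\qquad \sum_{\text{recorded hot plays}}\psi\le s.\tag{10}$$

Each time a slot of $X$ gained weight, write down its position in the listing. This gives a word of length $h+n$ over at most $W$ letters. The word determines the final weights, and all weights on $X$ just before each hot play. Given the listed slots and the home $u$ of a hot play, it also determines the view $A$ used in that play, because $A\subseteq X$.

One further slot $w\in X$ now specifies a property of small mass that the round of this play must have.

*Case (b).* Let $w$ be the exit. It was hot and outside $A$, and $\psi$ was the smaller of the weights of $u$ and $w$. Since $|A|\le\Lambda$, it was among the first $W$ distinct entries. The round therefore has the property defining $\nu_{\phi(A)}(u,w)$, with $\phi(A)$ taken at that time. By the definition of a view, this mass is less than $2^{-\psi}$.

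*Case (a).* Again take weights at the time of the play. Let $A'$ consist of the members of $A$ that have weight at least $\psi$ and whose intervals contain the round. All inspected entries lie in $A'$. Let $w$ be a member of $A'$ with the shortest interval. By nesting, $A'$ is determined by $A$, $\psi$ and $w$. Its size $a$ satisfies $a\le\phi(A)/\psi\le W$.

Order $A'$ by interval length. The $q$-th interval contains at least $qc_0$ plays, so its arm has delay at least $qc_0/2$. The arms of $A'$ are distinct, and they satisfy
$$\sum_i1/d_i\le2(1+\ln W)/c_0\le1/2.$$
Apply Lemma 3 with $K=2^{\phi(A)}$. The interval of $w$ has length less than $2D$. So the rounds in that interval whose first $K$ entries lie in $A'$ have mass at most
$$24a\,2^{-\phi(A)/(4a)}\le24W2^{-\psi/4}.$$

**Summing over descriptions.** A description consists of the following items.

1. The numbers $h$ and $n$, the word, and the values $r$.
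2. The listing, with its rules and its recorded slots and rounds.
3. The set of $(c_0-1)h$ chosen rounds.
4. For each hot play, a label (recorded, (a) or (b)), and for an unrecorded one, the slots $u,w$ and the round.

We sum only over descriptions that satisfy the deterministic constraints derived above, including (9), (10) and the hypothesis of Lemma 3.

Of each round in a description we retain only a condition on $\omega_t$. For a round from (R3), or an auxiliary round, we retain its home and the presence of its exit among the first $W$ distinct entries. For the main round of (R5), we retain its home and the presence of $w$ among the first $2^r$ entries. For a chosen round we retain that its home is in $X$, and for an unrecorded hot play we retain the property found above.

The rounds are distinct, so the probabilities of these conditions multiply. It suffices to bound the sum over each item given the earlier ones.

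*Slots.* Given $r$ and $\phi(v)$, the bounds (2) show that a listing step contributes at most the following.

| Rule | Contribution |
|---|---|
| (R1) | $W\cdot4W2^{\phi(v)}$ |
| (R2) | $W$ |
| (R3) | $W\cdot4W$ |
| (R4) | $W\cdot2^{r+1+\phi(v)}$ |
| (R5) | $(3W+4W^2)\,2^{r+1}$ |

The total is at most $25W^22^{r+\phi(v)}$. Charge each step also for the choice of $r$, one letter of the word, and the pair $(h,n)$. Its factor is then at most $100W^62^{r+\phi(v)}\le2^{\phi_0+r+\phi(v)}$. By (9), the product over all steps is at most $2^{3s}$.

*Chosen rounds.* Homes in $X$ have mass at most $4h$. With $H=(c_0-1)h$, the sum over sets of $H$ rounds is at most
$$(4h)^H/H!\le\big(4e/(c_0-1)\big)^H\le2^{-H}.$$

*Hot plays.* Each has at most $3W^3$ choices of letter, label and slots. An unrecorded one therefore contributes at most $72W^42^{-\psi/4}\le2^{-\psi/8}$. A recorded one needs an extra factor of at most $2^{\psi/4}$. By (10), the product is at most $2^{s/4-12.5(s-h\phi_0)}$.

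Multiplying the three bounds gives
$$\mathbb P(\phi(\langle B\rangle)=s)\le2^{\,3.25s-12.5(s-h\phi_0)-(13\phi_0-1)h}\le2^{-9s}.\qquad∎$$

### B.3 Proof of Theorem 2

**Number of copies.** A play merges components of total weight at most $\Lambda$, and adds at most $\max\{\phi_0,\Lambda/100\}\le\Lambda$ to that weight. So every component always has weight at most $2\Lambda$. Since $\phi_\ell\ge1.005^\ell$, every load is at most $c_0+\log_{1.005}(2\Lambda)=O(\log\Lambda)$. Any $d_i$ consecutive rounds meet at most two slots of arm $i$, which proves the bound.

**Congestion seen by one round.** Fix $t$ and condition on $\omega_t$, with home $u\ne\bot$. The state before the round is independent of $\omega_t$. Let $s_t=\phi(\langle N\rangle)$ be the quantity tested in step 3. It is either zero or at least $\phi_0$.

For $\phi_0\le s\le W$, let $\mathcal B_s$ be the family of sets made of:

- the slot $u$;
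- at most one slot among the first $W$ distinct entries of $\sigma_t$;
- slots $v_1,\dots,v_g$ with $\nu_\infty(u,v_i)\ge2^{-a_i}$, for some integers $a_i\ge\phi_0$ whose sum is at most $s$.

There are at most $2^s$ sequences $(a_i)$. By (2), each allows at most $\prod_i4W2^{a_i}\le2^{2s}$ choices of slots. The optional entry has at most $W+1\le2^s$ choices. Thus $|\mathcal B_s|\le2^{4s}$, and each member has at most $W$ slots. By Lemma 4, the probability that some $B\in\mathcal B_s$ has $\phi(\langle B\rangle)=s$ is at most $2^{-5s}$.

If $\phi_0\le s_t\le\Lambda$, then $N$ itself is such a set for $s=s_t$. If $s_t>\Lambda$, insert the members of $N$ into $B$ one at a time, with $u$ first and the exit last. Stop when $\phi(\langle B\rangle)$ first exceeds $\Lambda$. Its value $s$ is then at most $3\Lambda=W$. If the exit was inserted, the view had at most $\Lambda$ members, so the exit is among the first $W$ distinct entries. Hence $B\in\mathcal B_s$. We conclude that
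$$\mathbb P(s_t=s\mid\omega_t)\le2^{-5s}\quad(1\le s\le\Lambda),\qquad \mathbb P(s_t>\Lambda\mid\omega_t)\le2^{-\Lambda}.\tag{11}$$

**Reward.** Now condition only on the context $j$, and fix $\theta\ge0$. Call an entry *good* if its mean exceeds $\theta$, and let $q$ be the probability of this under $x_j$. The home is good with probability $q+q(1-q)\le2q$.

Suppose that the home is good but no good arm is played. Then either $s_t>\Lambda$, or $1\le s_t\le\Lambda$ and one of the first $2^{s_t}$ entries is not good. For fixed $s$, the probability that the home is good and one of the first $2^s$ entries is not good is at most $2^{s+1}q(1-q)$. By (11), a good arm is played with probability at least
$$q+q(1-q)-2q\,2^{-\Lambda}-q(1-q)\sum_{s\ge1}2^{1-4s}\ \ge\ (1-2^{1-\Lambda})\,q.$$
Integrate over $\theta$, average over $j$, and use (1). ∎

## C Bandit problem: omitted proofs

### C.1 Proof of Theorem 3

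The capacities are those of RESOLVE-CBB, so the algorithm uses $c$ copies and Lemma 2 applies.

Let $n_{ij}(t)$ count the plays of $(i,j)$ before round $t\le T$, and put $w_{ij}(t)=\min\{1,\sqrt{6\ln T/n_{ij}(t)}\}$. By Hoeffding's inequality and a union bound over pairs and sample counts, with probability at least $1-2km/t^2$,
$$\mu_{ij}\le\bar\mu_{ij}(t)\le\mu_{ij}+w_{ij}(t)\quad\text{for all }i,j.$$
On this event, optimality of $z(t)$ gives
$$V(y(t))\le\sum_{i,j}\big(\mu_{ij}+w_{ij}(t)\big)z_{ij}(t).$$

Given the past, the pair $(i,j)$ is played with probability exactly $z_{ij}(t)$. By the Cauchy–Schwarz inequality, the widths of the pairs actually played sum to at most $km+2\sqrt{6kmT\ln T}$. Summing over $t$, and using $V\le1$ and Lemma 2, we obtain
$$\mathrm{Rew}^\pi(T)\ge\alpha TM_d/d-5km-2\sqrt{6kmT\ln T}.$$
Also $\mathrm{Rew}^*(T)\le\lceil T/d\rceil M_d\le TM_d/d+k$. This proves the theorem when $km\le T$. Otherwise the trivial bound $T$ suffices. ∎

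## D Hardness results: omitted proofs

### D.1 Proof of Theorem 4

**The instance.** Let $Q_0=1$. For $\ell=1,\dots,c+1$, define
$$q_\ell=2^{-3\ell-7}Q_{\ell-1},\qquad Q_\ell=q_\ell Q_{\ell-1},\qquad b_\ell=\lceil d\,2^{-\ell-1}\rceil.$$
By induction, $\log(1/Q_\ell)=13\cdot2^\ell-3\ell-13$. Also $\sum_\ell b_\ell\le d/2+c+1\le d$.

Context $\ell$ has reward $1/Q_\ell$ and probability $f_\ell=1-(1-q_\ell)^{1/b_\ell}$. It thus appears in $b_\ell$ given rounds with probability exactly $q_\ell$. Context $0$ has reward zero and takes the remaining probability. Multiplying all rewards by $Q_{c+1}$ puts them in $[0,1]$ and changes no ratio.

Put $\lambda_\ell=2^{\ell+2}q_\ell$. Since $f_\ell\le2q_\ell/b_\ell$, we have $df_\ell\le\lambda_\ell$. Moreover $\lambda_1=2^{-7}$ and $\lambda_{\ell+1}\le\lambda_\ell/2$, so the probabilities are valid. The expected reward on offer in $d$ rounds is
$$R=\sum_{\ell=1}^{c+1}\frac{df_\ell}{Q_\ell}\le\sum_{\ell=1}^{c+1}\frac{2^{\ell+2}}{Q_{\ell-1}}\le\frac{2^{c+4}}{Q_c}\le\tfrac12\,2^{13\cdot2^c}.$$

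**Online algorithms.** Cut time into windows of $d$ rounds. In each window take consecutive blocks of lengths $b_1,\dots,b_{c+1}$. Let $E_\ell$ be the event that context $r$ appears in block $r$ for every $r\le\ell$, so that $\mathbb P(E_\ell)=Q_\ell$. Let $G_\ell$ be the event that $E_\ell$ holds and the algorithm skips the first appearance of context $\ell$ in block $\ell$.

At most $c$ plays fit in a window, so $E_{c+1}\subseteq\bigcup_\ell G_\ell$. The algorithm is online, so $G_\ell$ is independent of the contexts in later blocks. Therefore
$$Q_{c+1}\le\sum_\ell\mathbb P(G_\ell\cap E_{c+1})=\sum_\ell\mathbb P(G_\ell)\frac{Q_{c+1}}{Q_\ell}.$$
The expected reward skipped in the window is thus at least $\sum_\ell\mathbb P(G_\ell)/Q_\ell\ge1$. The algorithm earns at most $R-1$ per window.

**Lower bound on the oracle.** Play in a round with context $\ell\ge1$ exactly when no other round within distance $d-1$ has a context of index at least $\ell$. This schedule needs one copy. By a union bound, the expected reward it skips per $d$ rounds is at most
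$$\sum_\ell\frac{\lambda_\ell}{Q_\ell}\cdot2\sum_{r\ge\ell}\lambda_r\le4\sum_\ell\frac{\lambda_\ell^2}{Q_\ell}=4\sum_\ell2^{-\ell-3}\le\frac12.$$
Hence $d\cdot\mathrm{opt}\ge R-1/2$. The ratio of any online algorithm using $c$ copies is therefore at most
$$\frac{R-1}{R-1/2}\le1-\frac1{2R}\le1-2^{-13\cdot2^c}.\qquad∎$$
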